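# Beyond Random Gilbert-Varshamov Codes: Zero-Error Rates of Universal Codebooks and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Gilbert-Varshamov (RGV) codes with the mutual information distance attain the expurgated exponent of their composition on all discrete memoryless channels at once. We ask whether a codebook can do better on some channel while losing nothing on the others, the decoder being allowed to know the channel. We show that it can on every input alphabet of at least six letters, for a suitable composition and interval of rates. Our codebooks do not depend on the channel. They keep the RGV exponent for every channel and every continuous decoding metric. They also have zero error on every channel whose zero-error capacity within the composition exceeds a single-letter threshold. We then prove a converse for all constant-composition codes that attain the random coding exponent on every channel. On some families of channels the two bounds agree up to an additive constant. For the pentagon with each vertex replaced by $s$ non-confusable copies, and uniform composition, the best zero-error rate of such codebooks is $(\log s)/\sqrt5+O(1)$. There, RGV codes reach only $O(1)$, and the zero-error capacity is $\log s+O(1)$.

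## I. Introduction

Random coding goes back to Shannon [1], and Gallager [2] showed that expurgation improves its error exponent at low rates. Csiszár and Körner [3] found that this improvement does not require the code designer to know the channel. Given a rate and a composition, one codebook attains both the random coding and the expurgated exponent on every discrete memoryless channel (DMC).

Somekh-Baruch, Scarlett and Guillén i Fàbregas [4] obtained the same exponent from the RGV ensemble, in which each codeword is drawn at a prescribed distance from its predecessors. Following work on typical random codes [5], [6], Truong and Guillén i Fàbregas [7] determined the typical exponent of this ensemble under the generalized likelihood decoder (GLD). Its maximum over admissible distances is Merhav's expurgated exponent [8]. One distance, the negative empirical mutual information, attains that maximum for all channels and metrics.

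This optimality holds within the RGV family. Outside it, the expurgated exponent can be exceeded on particular channels, such as $q$-ary symmetric channels with $q\ge49$ [9] and typewriter channels [10]. Those results concern one channel at a time. They leave open whether the RGV exponents can be improved somewhere without being lowered elsewhere.

We study this question through zero-error coding [11]. Csiszár and Körner [12] introduced the zero-error capacity within a composition. Gargano, Körner and Vaccaro [13] proved that one code can have zero error on all channels for which this capacity exceeds its rate. Their theorem gives no error exponent on the remaining channels. Upper bounds of Lovász type [14]–[16] apply to all zero-error codes, so they cannot detect a cost of being good on other channels. A different cost of universality, for classical-quantum channels, appears in [17].

### A. Contributions

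Call a sequence of codebooks *universal* if it attains the RGV exponents of its rate and composition for all channels and metrics (Definition 1).

- We construct universal codebooks that have zero error on all channels satisfying an explicit condition (Theorem 1). On every alphabet with at least six letters, there are compositions, rates and channels for which this replaces a finite RGV exponent by an infinite one (Corollary 2).
- We give a single-letter upper bound on the zero-error rate of any universal codebook, for channels with a connected confusability graph (Theorem 2). It can lie far below the zero-error capacity.
- For blow-ups of complete graphs and of the pentagon, with uniform composition, the two bounds differ by a constant, while the gain over RGV codes is unbounded (Theorem 3).

The gain at equal rate concerns channels with positive zero-error capacity. An arbitrarily small loss of rate extends it to nearby strictly positive channels (Proposition 1). We claim no new bound on the reliability function of an individual channel. What is new is that one codebook meets all the requirements together.

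### B. Notation

Logarithms are natural unless stated otherwise. The type class of $P$ is $\mathcal T(P)$, and $[t]_+=\max\{t,0\}$. For a joint distribution $P$ of two variables, $I_P$ is their mutual information. The set of all distributions on $\mathcal X^2$ with both marginals equal to $Q$ is $\mathcal Q(Q)$. For $P\in\mathcal Q(Q)$ we put
$$K_P(x,x')=\frac{P(x,x')}{Q(x)Q(x')}.$$
A superscript $n$ on a distribution, channel or kernel denotes its product extension. Binary entropy and binary divergence are $h$ and $D_2$. We use the standard type estimates of [18, Ch. 2] freely.

### C. Structure of the Paper

Section II defines the problem, and Section III introduces the ensemble. Section IV gives the improvement over RGV codes. Section V gives the converse and the families on which the bounds meet. Longer auxiliary proofs are in the Appendices.

## II. Preliminaries

Throughout, $Q$ has full support on a finite alphabet $\mathcal X$, and $0<R<H(Q)$. Channels have input alphabet $\mathcal X$ and arbitrary finite output alphabets.

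An *$(R,Q)$-sequence* consists of codes $\mathcal C_n\subset\mathcal T(Q_n)\subset\mathcal X^n$ with $Q_n\to Q$ and $|\mathcal C_n|=e^{nR+o(n)}$. It *attains* an exponent $E$ if its average error probability satisfies $\liminf_n-\frac1n\log P_{\rm e}\ge E$.

The GLD with a continuous metric $g$ selects the codeword $\boldsymbol x$ with probability proportional to $\exp\{ng(\hat P_{\boldsymbol x\boldsymbol y})\}$, where $\hat P_{\boldsymbol x\boldsymbol y}$ is the joint type with the output. Let $\mathcal P_R$ be the set of $P_{XX'Y}$ with $P_{XX'}\in\mathcal Q(Q)$ and $I(X;X')\le R$. The optimized typical RGV exponent of [7] is
$$E_{\rm ex}(R,Q,W,g)=\min_{P\in\mathcal P_R}\Big\{D(P_{Y|X}\|W|Q)+I(X';XY)-R+\big[\max\{g(P_{XY}),\alpha(R,P_Y)\}-g(P_{X'Y})\big]_+\Big\},\tag{1}$$
where
$$\alpha(R,P_Y)=\max_{P_{\tilde X|Y}:\,P_{\tilde X}=Q,\ I(\tilde X;Y)\le R}\big\{g(P_{\tilde XY})-I(\tilde X;Y)\big\}+R.\tag{2}$$
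For maximum likelihood (ML) decoding, the exponent of [3], [4] is
$$E_{\rm ck}(R,Q,W)=\min\big\{D(P_{Y|X}\|W|Q)+[I(X';XY)-R]_+\big\},\tag{3}$$
with the minimum over $P\in\mathcal P_R$ such that $\mathbb E_P\log W(Y|X')\ge\mathbb E_P\log W(Y|X)$. By [3], it is at least the random coding exponent
$$E_{\rm r}(R,Q,W)=\min_{P_{XY}:P_X=Q}\big\{D(P_{Y|X}\|W|Q)+[I_P-R]_+\big\}.$$

**Definition 1.** An $(R,Q)$-sequence is *universal* if, on every DMC $W$, it attains (1) under the GLD for every continuous $g$, and attains (3) under ML decoding.

Two letters are *confusable* for $W$ if some output has positive probability under both. In particular, each letter is confusable with itself. The distinct confusable pairs are the edges of the *confusability graph*. A code has *zero error* if every two codewords carry non-confusable letters in some position.

Let $C_0(W,Q)$ be the supremum of the asymptotic rates of zero-error constant-composition codes whose lengths tend to infinity and whose compositions tend to $Q$. It depends on $W$ only through the graph. We use the following theorem.

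**Lemma 1** ([13]; see also [18, Ch. 11]). *Let $\mathcal F$ be a finite nonempty family of channels, and let $\gamma<\min_{W\in\mathcal F}C_0(W,Q)$. For an infinite set of lengths $b$ there are types $\tilde Q_b\to Q$ and sets $\mathcal B_b\subset\mathcal T(\tilde Q_b)\subset\mathcal X^b$, with $|\mathcal B_b|\ge e^{b\gamma}$, that have zero error on every member of $\mathcal F$.*

The RGV ensemble is specified by a continuous, symmetric, type-dependent distance $d$ and a threshold $\Delta$. Each codeword is uniform on the words of $\mathcal T(Q_n)$ at distance more than $\Delta$ from all earlier codewords. As in [4], [7], the parameters must satisfy, for some $\delta>0$,
$$R\le\min\{I_P:P\in\mathcal Q(Q),\ d(P)\le\Delta\}-2\delta.\tag{4}$$
The zero-error rate of these ensembles is limited by
$$R_\infty(W,Q)=\min\{I_P:P\in\mathcal Q(Q)\text{ is supported on confusable pairs}\}.$$

**Lemma 2.** *Let $R>R_\infty(W,Q)$, and let $w$ be the least positive entry of $W$. In every RGV ensemble satisfying (4), with probability tending to one, every decoder has $P_{\rm e}\ge w^n/|\mathcal C_n|$.*

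*Proof:* See Appendix A. ∎

Our object of study is $R_{\rm u}(W,Q)$, the supremum of the rates $R$ for which some universal $(R,Q)$-sequence has zero error on $W$ for all large $n$. It is zero if there is no such rate. If $R_{\rm u}>R_\infty$, then RGV codes can be improved on $W$ at no cost elsewhere.

## III. Random Tree Ensemble and Properties

### A. Construction

Fix a set $\mathcal B$ of words of length $b$, all of one full-support type $\tilde Q$. Fix a depth $L$, and let $n=bL$.

1. To each sequence $\boldsymbol u_1^{j}\in\mathcal B^j$, $0\le j<L$, attach an independent uniform permutation $\pi[\boldsymbol u_1^j]$ of the $b$ coordinates.
2. Label the path $\boldsymbol u_1^L\in\mathcal B^L$ by the word whose $j$-th block is $\pi[\boldsymbol u_1^{j-1}](\boldsymbol u_j)$.
3. Draw codewords as the labels of independent uniform paths in this one tree.

Where two paths first differ, their blocks are distinct words of $\mathcal B$ under the same permutation. The set of labels therefore has zero error on every channel on which $\mathcal B$ does. After that block, the two labels use independent permutations.

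Random tree codes are classical [19, Sec. 6.9], and separation at the first differing block is also used in the constructions behind Lemma 1. Our observation is that, if $\mathcal B$ is large enough, common prefixes do not raise the exponential order of the number of pairs of any joint type that matters. The required size is given by
$$\tau(R,Q)=\max_{P\in\mathcal Q(Q):\,I_P\le R}\ \sum_xQ(x)\log\frac{P(x,x)}{Q(x)^2}.\tag{5}$$

### B. Properties of Type Enumerators

**Lemma 3.** *Suppose $|\mathcal B|\ge e^{b\tau(R,\tilde Q)}$, and let $\boldsymbol X,\boldsymbol X'$ be two codewords of the ensemble. Then*
$$\mathbb E\big[K_P^n(\boldsymbol X,\boldsymbol X')\big]\le\Lambda\quad\text{for all }P\in\mathcal Q(\tilde Q)\text{ with }I_P\le R,\tag{6}$$
*where, with $\tilde Q_{\min}=\min_x\tilde Q(x)$,*
$$\Lambda=(L+1)\,\tilde Q_{\min}^{-b}\,(b+1)^{2|\mathcal X|L}.\tag{7}$$

*Proof:* Condition on the two paths, and let $t$ be the length of their longest common prefix. A given value of $t$ has probability at most $|\mathcal B|^{-t}$.

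Each of the first $t$ blocks contributes the factor
$$\exp\Big\{b\sum_x\tilde Q(x)\log K_P(x,x)\Big\}\le e^{b\tau(R,\tilde Q)}\le|\mathcal B|.$$
Block $t+1$, if it exists, contributes at most $\tilde Q_{\min}^{-b}$.

All later blocks of the two words are mutually independent and uniform on the type class $\mathcal T\subset\mathcal X^b$ of $\tilde Q$. Each such pair of blocks contributes a factor with mean
$$\frac{P^b(\mathcal T\times\mathcal T)}{\tilde Q^b(\mathcal T)^2}\le(b+1)^{2|\mathcal X|}.$$
Summing over $0\le t\le L$ gives (7). ∎

For a codeword $\boldsymbol x$, let $N_{\boldsymbol x}(P)$ count the other codewords $\boldsymbol x'$ with $(\boldsymbol x,\boldsymbol x')\in\mathcal T(P)$.

**Lemma 4.** *Let $0<R<H(\tilde Q)$. Consider a random distribution on $\mathcal T(\tilde Q)\subset\mathcal X^n$ such that two conditionally independent samples satisfy (6) for some $\Lambda$. The support of some realization contains a code with at least $M/2$ words, where*
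$$M=\Big\lfloor\frac{e^{nR}}{2\Lambda(n+1)^{|\mathcal X|^2}}\Big\rfloor,$$
*such that, for all codewords $\boldsymbol x$ and joint types $P$,*
$$N_{\boldsymbol x}(P)<e^{n[R-I_P]_+}.\tag{8}$$

*Proof:* We first show that every joint type $P\in\mathcal Q(\tilde Q)$ satisfies
$$\mathbb P[(\boldsymbol X,\boldsymbol X')\in\mathcal T(P)]\le\Lambda e^{-n\min\{I_P,R\}}.\tag{9}$$
If $I_P\le R$, this is Markov's inequality, because $K_P^n=e^{nI_P}$ on $\mathcal T(P)$.

Otherwise, choose $t\in(0,1)$ such that $P_0=tP+(1-t)\tilde Q\times\tilde Q$ has $I_{P_0}=R$. Then
$$R=t\,\mathbb E_P\log K_{P_0}-(1-t)D(\tilde Q\times\tilde Q\|P_0).$$
Hence $\mathbb E_P\log K_{P_0}\ge R$, so $K_{P_0}^n\ge e^{nR}$ on $\mathcal T(P)$. Markov's inequality again gives (9).

Now draw $M$ samples. Call an index bad if, for some $P$, at least $e^{n[R-I_P]_+}$ other indices form joint type $P$ with it. By (9), Markov's inequality and a union bound over types, each index is bad with probability at most $1/2$.

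Take a realization with at least $M/2$ good indices, and keep those. They satisfy (8). Their words are distinct, since (8) excludes all pairs with $I_P\ge R$, and equal words have $I_P=H(\tilde Q)$. ∎

Property (8) is the packing property of [3]. The next lemma shows that it suffices for universality. Its ML part is due to [3].

**Lemma 5.** *Let $\mathcal C_n\subset\mathcal T(Q_n)$ with $Q_n\to Q$. Suppose that, uniformly in $\boldsymbol x$ and $P$,*
$$N_{\boldsymbol x}(P)\le e^{n(R-I_P)+o(n)}.\tag{10}$$
*Then these codes attain (1) and (3) for every DMC and every continuous metric.*

*Proof:* See Appendix B. ∎

## IV. Universal Codebooks that Improve on RGV Codes

**Theorem 1.** *For every full-support $Q$ and every $0<R<H(Q)$, there is a universal $(R,Q)$-sequence that, for all large $n$, has zero error on every DMC $W$ with*
$$C_0(W,Q)>\tau(R,Q).\tag{11}$$

The codebooks depend on $R$ and $Q$ alone. We give some consequences first, and prove the theorem in Section IV-A.

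**Corollary 1.** *Let $Q$ be uniform on $k$ letters, and put $\beta=e^{C_0(W,Q)}/k$. Then $R_{\rm u}(W,Q)\ge D_2(\beta\|1/k)$.*

*Proof:* Let $0<R<D_2(\beta\|1/k)$. Let $P$ attain (5), and put $p=\sum_xP(x,x)$. Data processing gives $D_2(p\|1/k)\le I_P\le R$. Since $\beta\ge1/k$, this implies $p<\beta$. By Jensen's inequality, $\tau(R,Q)\le\log(kp)<C_0(W,Q)$. ∎

**Corollary 2.** *On every alphabet with at least six letters, there are a composition $Q$, a channel $W$ and an interval of rates $R>R_\infty(W,Q)$ on which (11) holds. At these rates, the codebooks of Theorem 1 match the RGV exponents on every channel and exceed them on $W$ under ML decoding.*

*Proof:* Let $\mathcal X=\{0,1,\dots,s\}$ with $s\ge5$, and let $Q(a)=\varepsilon$ for $a\ge1$. The channel delivers each nonzero letter unchanged and turns $0$ into a uniform nonzero letter. Distinct words with their zeros in the same positions are non-confusable, so
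$$C_0(W,Q)\ge s\varepsilon\log s.$$

Let $\psi(t)=t\log t-t+1$, which is convex and nonnegative. Then
$$I_P=\sum_{x,x'}Q(x)Q(x')\,\psi(K_P(x,x')).$$
Consider the coupling with $P(a,a)=\varepsilon^2$ and $P(a,a')=0$ for distinct nonzero $a,a'$. It has $K_P(a,0)=K_P(0,a)=1+O(\varepsilon)$ and $K_P(0,0)=1+O(\varepsilon^2)$. Therefore
$$R_\infty(W,Q)\le s(s-1)\varepsilon^2+O(\varepsilon^3).$$

For $s\ge5$ we have $s\log s>2(s-1)$, that is, $\psi(s)>s-1$. Choose $\sigma\in(1,s)$ with $\psi(\sigma)>s-1$, and set $R_1=s\psi(\sigma)\varepsilon^2$.

Suppose $I_P\le R_1$. By Jensen's inequality, the average of $K_P(a,a)$ over $a\ge1$ is at most $\sigma$. The values $K_P(a,a')$ with $a,a'\ge1$ are bounded independently of $\varepsilon$, so the marginal constraints give $K_P(0,0)=1+O(\varepsilon^2)$. Concavity of the logarithm now yields
$$\tau(R_1,Q)\le s\varepsilon\log\sigma+O(\varepsilon^2).$$
For small $\varepsilon$ we thus have $R_\infty<R_1$ and $\tau(R_1,Q)<C_0(W,Q)$. As $\tau$ is nondecreasing in $R$, the interval $(R_\infty,R_1]$ works. ∎

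The improvement has a counterpart for strictly positive channels, whose likelihood metrics are continuous. Let $W_\xi$ act as $W$ with probability $1-\xi$ and output a uniform letter otherwise. Let $g_\xi(P)=\mathbb E_P\log W_\xi(Y|X)$.

**Proposition 1.** *Let $Q$ be rational, let (11) hold, and let $0<\varepsilon<R-R_\infty(W,Q)$. There is an $(R-\varepsilon,Q)$-sequence that attains the rate-$R$ exponents (1) and (3) for all channels and continuous metrics, and whose exponent for $(W_\xi,g_\xi)$ tends to infinity as $\xi\to0$. In the same limit, $E_{\rm ex}(R-\varepsilon,Q,W_\xi,g_\xi)$ stays bounded.*

*Proof:* See Appendix C. ∎

### A. Proof of Theorem 1

Let $\mathcal F$ contain one channel for each confusability graph satisfying (11). This family is finite. It is also nonempty: since $P(x,x)\le Q(x)$, with equality for all $x$ only if $I_P=H(Q)$, we have $\tau(R,Q)<H(Q)$, and the noiseless channel qualifies.

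Choose $\gamma$ with $\tau(R,Q)<\gamma<\min_{W\in\mathcal F}C_0(W,Q)$, and take $\mathcal B_b$ and $\tilde Q_b$ from Lemma 1. The objective in (5) is upper semicontinuous and its constraints are closed. By compactness, $\limsup_b\tau(R,\tilde Q_b)\le\tau(R,Q)$. So for large $b$, Lemma 3 applies to $\mathcal B_b$, and $R<H(\tilde Q_b)$.

Given $n$, let $b$ be the largest available length not exceeding $\sqrt n$, and let $L=\lfloor n/b\rfloor$. Then $b\to\infty$, and
$$\log\Lambda=O\Big(\log n+b+\frac{n\log(b+1)}b\Big)=o(n).$$
Lemma 4 gives a code of length $bL$ and size $e^{nR+o(n)}$ satisfying (8). Its words are labels of one tree, so it has zero error on all of $\mathcal F$.

Append the same $n-bL$ letters to every word. This preserves zero error and moves each joint type by $o(1)$. By uniform continuity of mutual information, (10) holds. Lemma 5 shows that the sequence is universal. ∎

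## V. A Converse for Universal Codebooks

We now bound how far the improvement can go. The hypothesis on the code is weaker than universality.

**Theorem 2.** *Let $X-V-X'$ be a Markov chain of finite random variables. Suppose that the law $P^*$ of $(X,X')$*

1. *belongs to $\mathcal Q(Q)$ and is supported on pairs confusable for $W$, and*
2. *is symmetric, positive semidefinite and irreducible as a matrix.*

*Let $R>\max\{I(X;V),I(X';V)\}$. If an $(R,Q)$-sequence attains $E_{\rm r}(R,Q,W')$ under ML decoding on every strictly positive DMC $W'$, then it has zero error on $W$ for at most finitely many $n$. In particular,*
$$R_{\rm u}(W,Q)\le\max\{I(X;V),I(X';V)\}.\tag{12}$$

The auxiliary variable is of the kind used in Wyner's common information [20], and positive semidefiniteness plays the role it has in Lovász's bound [14]. The proof separates low and high degrees, as is usual in the analysis of product spaces [21, Ch. 8]. Related results force correlated pairs inside dense sets [22]. Our codes are exponentially sparse, and their reliability on other channels takes the place of density.

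To compare the bounds, let $G$ be a graph on $c$ vertices, with Shannon capacity $\Theta(G)$ in multiplicative form. Its *blow-up* $G_s$ has vertices $(u,z)$, where $u$ is a vertex of $G$ and $z\in\{1,\dots,s\}$. Two vertices are adjacent when their first components are distinct and adjacent in $G$.

**Theorem 3.** *Let $G$ be connected and vertex-transitive, with $c\ge2$ vertices, degree $r$ and least eigenvalue $-\lambda$. Let $W_s$ have confusability graph $G_s$, and let $Q$ be uniform. Then*
$$R_\infty(W_s,Q)\le\log\frac cr,\qquad C_0(W_s,Q)\ge\log(s\Theta(G)),\tag{13}$$
*and*
$$\frac{\Theta(G)}c(\log s-1)\ \le\ R_{\rm u}(W_s,Q)\ \le\ \frac{\lambda}{r+\lambda}\log s+\log c.\tag{14}$$

The coefficients of $\log s$ agree whenever $\Theta(G)$ meets the eigenvalue bound $c\lambda/(r+\lambda)$ of [14]. For the complete graph, both equal $1/c$. For the pentagon, $\Theta=\sqrt5$ [14] and $\lambda=(1+\sqrt5)/2$, so
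$$R_{\rm u}(W_s,Q)=\frac{\log s}{\sqrt5}+O(1).$$

The simplest instance is $c=2$. The input names a row or a column of an $s\times s$ array, and the output is a uniform cell of that row or column. Here $R_\infty=\log\frac{2s}{s+1}$ and $C_0=\log s$. Corollary 1 gives $R_{\rm u}\ge\log(s/\sqrt{2s-1})$, which exceeds $R_\infty$ for all $s\ge6$.

*Table I. Zero-error rates of the row-column channel with uniform composition, in bits.*

| $s$ | RGV limit $R_\infty$ | Lower bound on $R_{\rm u}$ | Upper bound on $R_{\rm u}$ | $C_0$ |
|---|---|---|---|---|
| $6$ | 0.778 | 0.855 | 2.292 | 2.585 |
| $2^7$ | 0.989 | 3.003 | 4.5 | 7 |
| $2^{15}$ | 1.000 | 7.000 | 8.5 | 15 |

A channel-independent change of composition does not give RGV codes this gain. One codebook from Theorem 1 serves every assignment of the $2s$ letters to rows and columns. For any composition, however, some assignment has $R_\infty\le\log3$.

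To see this, sort the letters by probability and assign them alternately to rows and columns. The excess mass of the rows is at most the mass of the first letter, so it can be placed on that letter's diagonal entry. Couple the remaining row and column masses independently, in both orders. The result is a mixture of three product distributions, so its mutual information is at most $\log3$.

### A. Proof of Theorem 2

The hypothesis on the code enters only through the next lemma. For a joint type $P$ on $\mathcal X\times\mathcal Y$, let $N_P(\boldsymbol y)$ count the codewords $\boldsymbol x$ with $(\boldsymbol x,\boldsymbol y)\in\mathcal T(P)$.

**Lemma 6.** *Let an $(R,Q)$-sequence attain $E_{\rm r}$ under ML decoding on every strictly positive DMC. For each finite $\mathcal Y$, uniformly over joint types $P$ with $P_X=Q_n$,*
$$\sum_{\boldsymbol y}N_P(\boldsymbol y)^2\le\big(1+e^{n(R-I_P)+o(n)}\big)\sum_{\boldsymbol y}N_P(\boldsymbol y).$$

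*Proof:* See Appendix D. ∎

Suppose that $\mathcal C_n=\{\boldsymbol x_1,\dots,\boldsymbol x_M\}$ has zero error on $W$ for infinitely many $n$, and restrict attention to those $n$.

*1) Two auxiliary channels.* Take the alphabet of $V$ to be its support, disjoint from $\mathcal X$. Let $Y_1=X$ with probability $\xi$, and $Y_1=V$ otherwise. With an independent coin, let $Y_2=X'$ with probability $\xi$, and $Y_2=V$ otherwise. For small $\xi,\zeta>0$, both $I(X;Y_1)$ and $I(X';Y_2)$ are below $R-\zeta$. Checking the four outcomes of the coins shows that $X-Y_1-Y_2-X'$ is a Markov chain.

Let $W_1=P_{Y_1|X}$ and $W_2=P_{Y_2|X'}$, and let $\nu_i$ be the law of $Y_i$. Put $K=K_{P^*}$ and
$$T(y_1,y_2)=\frac{P_{Y_1Y_2}(y_1,y_2)}{\nu_1(y_1)\nu_2(y_2)}.$$
The Markov property and Bayes' rule give
$$K(x,x')=\sum_{y_1,y_2}W_1(y_1|x)W_2(y_2|x')T(y_1,y_2).\tag{15}$$

The diagonal of $P^*$ is positive, because $P^*$ is positive semidefinite and has no zero row. Together with irreducibility, this makes the bipartite support graph of $P^*$ connected. The support graph of $P_{Y_1Y_2}$ contains it, and every value of $V$, on either side, has a neighbour in it. So that graph is connected too. Hence the maximal correlation $\theta$ of $Y_1$ and $Y_2$ is less than one [23].

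*2) Truncated output distributions.* For $i=1,2$, let $\tilde W_i(\cdot|\boldsymbol x)$ be the restriction of $W_i^n(\cdot|\boldsymbol x)$ to outputs whose empirical mutual information with $\boldsymbol x$ is at most $R-\zeta$. Define
$$\mu_i=\frac1M\sum_mW_i^n(\cdot|\boldsymbol x_m),\qquad\tilde\mu_i=\frac1M\sum_m\tilde W_i(\cdot|\boldsymbol x_m).$$
By the method of types, there is $\eta>0$ such that $\|\mu_i-\tilde\mu_i\|_1\le e^{-n\eta}$ for large $n$.

If $(\boldsymbol x,\boldsymbol y)\in\mathcal T(P)$ and $P_X=Q_n$, then data processing gives
$$\frac1n\log\frac{W_i^n(\boldsymbol y|\boldsymbol x)}{\nu_i^n(\boldsymbol y)}=I_P-D(P_{Y|X}\|W_i|Q_n)+D(P_Y\|\nu_i)\le I_P+D(Q_n\|Q).\tag{16}$$
Write $\tilde\mu_i=\sum_P\mu_P$, summing over types with $I_P\le R-\zeta$. Here $\mu_P(\boldsymbol y)=w_PN_P(\boldsymbol y)/M$, and $w_P$ is the value of $W_i^n$ on $\mathcal T(P)$. By (16) and Lemma 6,
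$$\sum_{\boldsymbol y}\frac{\mu_P(\boldsymbol y)^2}{\nu_i^n(\boldsymbol y)}\le\frac{e^{nI_P+o(n)}}M\big(1+e^{n(R-I_P)+o(n)}\big)\sum_{\boldsymbol y}\mu_P(\boldsymbol y)\le e^{o(n)}.$$
There are polynomially many types, so the densities $f_i=\tilde\mu_i/\nu_i^n$ satisfy
$$\|f_i\|_{L^2(\nu_i^n)}\le e^{o(n)}.\tag{17}$$
We derive contradictory bounds on
$$\Sigma=\sum_{\boldsymbol y_1,\boldsymbol y_2}\tilde\mu_1(\boldsymbol y_1)\tilde\mu_2(\boldsymbol y_2)T^n(\boldsymbol y_1,\boldsymbol y_2).$$

*3) Upper bound on $\Sigma$.* Expand $\Sigma$ over pairs of messages $(m,m')$. By (15), a pair with $m\ne m'$ contributes at most $M^{-2}K^n(\boldsymbol x_m,\boldsymbol x_{m'})$. This is zero, since the two words are non-confusable in some position.

For $m=m'$, (16) gives $\tilde W_1(\cdot|\boldsymbol x_m)\le e^{n(R-\zeta)+o(n)}\nu_1^n$. Also, $\sum_{\boldsymbol y_1}\nu_1^n(\boldsymbol y_1)T^n(\boldsymbol y_1,\boldsymbol y_2)=1$. Therefore
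$$\Sigma\le\frac{e^{n(R-\zeta)+o(n)}}M\longrightarrow0.\tag{18}$$

*4) Lower bound on $\Sigma$.* Write $T^n=\sum_{S\subset\{1,\dots,n\}}T_S$, where
$$T_S(\boldsymbol y_1,\boldsymbol y_2)=\prod_{j\in S}\big(T(y_{1,j},y_{2,j})-1\big).$$
Let $\Sigma_S$ be the corresponding part of $\Sigma$. Put $\kappa=\max\{1,\max|T-1|\}$, and fix $\delta\in(0,1/2)$ with $h(\delta)+\delta\log\kappa<\eta$.

The kernel $K-1$ is positive semidefinite. Indeed, $K$ is positive semidefinite and $KQ=\mathbf 1$, so every vector $v$ with coordinate sum $a$ satisfies
$$v^{\mathsf T}Kv-a^2=(v-aQ)^{\mathsf T}K(v-aQ)\ge0.$$
By (15) and the Schur product theorem,
$$\sum_{\boldsymbol y_1,\boldsymbol y_2}\mu_1(\boldsymbol y_1)\mu_2(\boldsymbol y_2)T_S(\boldsymbol y_1,\boldsymbol y_2)=\frac1{M^2}\sum_{m,m'}\prod_{j\in S}\big(K(x_{m,j},x_{m',j})-1\big)\ge0.$$
The value for $S=\emptyset$ is one. Replacing $\mu_i$ by $\tilde\mu_i$ changes each such sum by at most $2e^{-n\eta}\kappa^{|S|}$. Hence
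$$\sum_{|S|\le\delta n}\Sigma_S\ge1-2e^{n(h(\delta)+\delta\log\kappa-\eta)}=1-o(1).\tag{19}$$

For larger sets, let $f_i=\sum_Sf_{i,S}$ be the orthogonal (Efron-Stein) decomposition in $L^2(\nu_i^n)$. The one-letter kernel $T-1$ annihilates constants on both sides and has operator norm $\theta$. Thus $|\Sigma_S|\le\theta^{|S|}\|f_{1,S}\|\|f_{2,S}\|$. The Cauchy-Schwarz inequality and (17) give
$$\sum_{|S|>\delta n}|\Sigma_S|\le\theta^{\delta n}\|f_1\|\|f_2\|\longrightarrow0.$$
With (19), this shows $\Sigma\ge1-o(1)$, contradicting (18). Finally, (12) follows because $E_{\rm ck}\ge E_{\rm r}$. ∎

### B. Proof of Theorem 3

The uniform distribution on the ordered edges of $G_s$ has mutual information $\log(c/r)$. This is the first bound in (13).

If $\mathcal A$ is a zero-error code of length $b$ for $G$, then $\mathcal A\times\{1,\dots,s\}^b$ has zero error for $G_s$. Apply an independent uniform automorphism of $G_s$ in each coordinate. This preserves zero error, and vertex-transitivity makes each word uniform on $\mathcal X^b$.

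For some choice of automorphisms, therefore, a fraction $1-o(1)$ of the words have type within $o(1)$ of uniform. Keeping the most frequent such type proves the second bound in (13).

Let $\beta=\Theta(G)/c$ and $k=cs$, so that $k\beta\ge s$. The function $D_2(\cdot\|1/k)$ increases on $[1/k,1]$. Corollary 1 and (13) thus give
$$R_{\rm u}\ge D_2(\beta\|1/k)\ge\beta\log(k\beta)+(1-\beta)\log(1-\beta)\ge\beta(\log s-1).$$

For the upper bound, let $A$ be the adjacency matrix of $G$, and let $I$ denote an identity matrix. Draw $(U,U')$ from $(A+\lambda I)/(c(r+\lambda))$, so that $\mathbb P[U=U']=\lambda/(r+\lambda)$.

- If $U=U'$, let $Z=Z'$ be uniform on $\{1,\dots,s\}$, and put $V=(U,U',Z)$.
- Otherwise, let $Z,Z'$ be independent and uniform, and put $V=(U,U')$.

Then $X=(U,Z)$ and $X'=(U',Z')$ are uniform, confusable, and conditionally independent given $V$. With $\Pi$ the $s\times s$ matrix whose entries are all $1/s$, their law is
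$$P^*=\frac{(A+\lambda I)\otimes\Pi+\lambda I\otimes(I-\Pi)}{cs(r+\lambda)}.$$
This matrix is positive semidefinite, and it is irreducible because $G_s$ is connected. Moreover,
$$I(X;V)=I(X';V)=\log c+\frac\lambda{r+\lambda}\log s.$$
Theorem 2 completes the proof. ∎

## VI. Conclusions

On alphabets of at least six letters, and for suitable compositions and rates, the RGV exponents can be improved on some channels with no loss on any other. The improvement also has a limit that can lie far below the zero-error capacity. For blow-ups of complete graphs and of the pentagon, with uniform composition, we have located that limit up to an additive constant.

We have not decided whether such an improvement exists on two to five letters. The exact value of $R_{\rm u}$ also remains open, as does the coefficient of $\log s$ in (14) when the eigenvalue bound on $\Theta(G)$ is not tight.

## Appendix A: Proof of Lemma 2

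By convexity, $R_\infty$ is attained by a symmetric $P$. Choose $\xi_n\to0$ with $(1-\xi_n)Q\le Q_n$. Round the off-diagonal entries of $(1-\xi_n)P$ down to multiples of $1/n$, and complete the diagonal so that both marginals equal $Q_n$. This gives types $P_n\to P$ supported on confusable pairs. Since $I_P<R$, condition (4) and continuity give $d(P_n)>\Delta$ for large $n$.

We use two estimates from [4, Lemmas 2 and 3]. Two given RGV codewords equal any specified admissible pair with probability $(1+o(1))|\mathcal T(Q_n)|^{-2}$. Three given codewords equal any specified triple with probability at most $(1+o(1))|\mathcal T(Q_n)|^{-3}$.

Let $N$ count the indices $m\ge2$ with $(\boldsymbol X_1,\boldsymbol X_m)\in\mathcal T(P_n)$. Then
$$\mathbb EN=e^{n(R-R_\infty)+o(n)}\to\infty,\qquad\mathbb EN^2\le\mathbb EN+(1+o(1))(\mathbb EN)^2.$$
By Chebyshev's inequality, $N\ge1$ with probability tending to one. In that case some output has probability at least $w^n$ under two messages, which forces $P_{\rm e}\ge w^n/|\mathcal C_n|$. ∎

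## Appendix B: Proof of Lemma 5

For the GLD, put $\varphi(P)=[g(P_{XY})-g(P_{X'Y})]_+$. For ML decoding, put $\varphi(P)=0$ if the likelihood constraint in (3) holds, and $\varphi(P)=\infty$ otherwise. In both cases, the error probability given $(\boldsymbol x,\boldsymbol y)$ is at most
$$\min\Big\{1,\sum_{\boldsymbol x'\ne\boldsymbol x}e^{-n\varphi(\hat P_{\boldsymbol x\boldsymbol x'\boldsymbol y})}\Big\}.$$

Average this over $\boldsymbol y$ in one conditional type class given $\boldsymbol x$. By concavity, the average may be moved inside the minimum. For a fixed $\boldsymbol x'$, the fraction of these outputs that produce a joint type $P_{XX'Y}$ is at most $e^{-nI(X';Y|X)+o(n)}$. Using (10) and summing over types, we obtain $P_{\rm e}\le e^{o(n)}\max_Pe^{-nF(P)}$, where
$$F(P)=D(P_{Y|X}\|W|P_X)+[I(X';XY)-R+\varphi(P)]_+.$$
The maximum is over types with $P_X=P_{X'}=Q_n$ and $I(X;X')\le R+o(1)$.

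The function $F$ is finite on a closed set and continuous there, so it is lower semicontinuous. By compactness, the codes attain $\min_{\mathcal P_R}F$. For ML decoding this is (3).

For the GLD, it remains to show that
$$E_{\rm ex}(R,Q,W,g)\le F(P)\quad\text{for all }P\in\mathcal P_R.\tag{20}$$
If $\alpha(R,P_Y)\le g(P_{XY})$, the objective of (1) at $P$ is at most $F(P)$.

Otherwise, replace $X'$ by a maximizer $\tilde X$ in (2), with $X-Y-\tilde X$ a Markov chain. This choice is feasible, since $I(X;\tilde X)\le I(\tilde X;Y)\le R$. We have $I(\tilde X;XY)=I(\tilde X;Y)$, and the positive-part term in (1) equals $R-I(\tilde X;Y)$. The objective therefore equals $D(P_{Y|X}\|W|Q)\le F(P)$. ∎

## Appendix C: Proof of Proposition 1

Take zero-error sets for $W$ from Lemma 1, with rate above $\tau(R,Q)$. Since $Q$ is rational and has full support, appending a vanishing fraction of fixed letters makes their type exactly $Q$. Thus there are arbitrarily large $b$ and zero-error sets $\mathcal B\subset\mathcal T(Q)\subset\mathcal X^b$ with $|\mathcal B|\ge e^{b\tau(R,Q)}$.

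Fix $b$ and $L$ so large that (7) is at most $e^{\varepsilon bL/2}$. Concatenate the labels of $J$ independent trees, so that $n=JbL$. By independence, (6) holds with $\Lambda=e^{n\varepsilon/2}$. Lemma 4 gives codes of rate $R-\varepsilon$ that satisfy (8) with parameter $R$. Other lengths are handled by padding, and Lemma 5 gives the rate-$R$ exponents.

Distinct codewords have empirical mutual information below $R<H(Q)$. They therefore differ in at least $\delta n$ positions, for some $\delta>0$, and hence in at least $\delta J$ of the $J$ segments. Each such segment contains a non-confusable pair.

Let $B_\xi$ be the largest Bhattacharyya coefficient under $W_\xi$ of two letters that are non-confusable for $W$. Then $B_\xi\to0$ as $\xi\to0$. The inequality $pp'/(p+p')\le\sqrt{pp'}$ bounds the GLD error probability by $e^{nR}B_\xi^{\delta J}$. The exponent is thus at least
$$\frac\delta{bL}\log\frac1{B_\xi}-R,$$
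which tends to infinity.

Finally, apply (20) at rate $R-\varepsilon$. Take $P_{XX'}$ attaining $R_\infty$, and let $Y$ be an output that is possible under $W$ for both $X$ and $X'$. Every term of $F(P)$ stays bounded as $\xi\to0$. ∎

## Appendix D: Proof of Lemma 6

*1) Overlap of conditional type classes.* Fix a finite alphabet $\mathcal Z$. For a joint type $P$ on $\mathcal X\times\mathcal Z$ with $P_X=Q_n$, put
$$\omega(P)=\frac{\sum_{\boldsymbol z}[N_P(\boldsymbol z)-1]_+}{\sum_{\boldsymbol z}N_P(\boldsymbol z)}.$$
We claim that, uniformly in $P$,
$$\omega(P)\le e^{n(R-I_P)+o(n)}.\tag{21}$$
A decoder assigns each output to one message. So on any channel $W'$,
$$P_{\rm e}\ge\omega(P)\,e^{-nD(P_{Z|X}\|W'|Q_n)-o(n)}.\tag{22}$$

If (21) fails, then for some $\varepsilon>0$ there is a subsequence of types $P_n\to P$ with $\omega(P_n)\ge e^{n(R-I_{P_n}+3\varepsilon)}$. Choose a strictly positive channel $V_0$ with $D(P_{Z|X}\|V_0|Q)<\varepsilon$, and let $\nu$ be its output law under $Q$. Define the strictly positive channel
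$$W'(z|x)=\frac{V_0(z|x)^2}{\nu(z)a(x)},$$
where $a(x)$ normalizes the rows. Every $\tilde P$ with $\tilde P_X=Q$ satisfies
$$D(\tilde P_{Z|X}\|W'|Q)+I_{\tilde P}=\mathbb E_Q\log a+2D(\tilde P_{Z|X}\|V_0|Q)-D(\tilde P_Z\|\nu).$$
By data processing, the right side is always at least $\mathbb E_Q\log a$. At $\tilde P=P$ it is at most $\mathbb E_Q\log a+2\varepsilon$. Hence
$$E_{\rm r}(R,Q,W')\ge D(P_{Z|X}\|W'|Q)+I_P-R-2\varepsilon.$$
The code attains this exponent, so (22) gives $\omega(P_n)\le e^{n(R-I_P+2\varepsilon)+o(n)}$. This contradiction proves (21).

*2) From overlaps to list sizes.* Let $P$ be as in the lemma. For integers $t\ge1$, put
$$p(t)=\frac{\sum_{\boldsymbol y:\,N_P(\boldsymbol y)\ge t}N_P(\boldsymbol y)}{\sum_{\boldsymbol y}N_P(\boldsymbol y)}.$$
Fix $t\ge2$ with $p(t)>0$, and fix any $(\boldsymbol x,\boldsymbol y)\in\mathcal T(P)$. Let $\mathcal Z=\mathcal Y\times(\mathcal X\cup\{\star\})$. For $0\le j\le n$, let $\boldsymbol z^{(j)}$ have letters $(y_i,x_i)$ for $i\le j$ and $(y_i,\star)$ for $i>j$.

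Let $P^{(j)}$ be the joint type of $(\boldsymbol x,\boldsymbol z^{(j)})$, and let $A_j$ be the number of words in $\mathcal X^n$ that have this joint type with $\boldsymbol z^{(j)}$. Each $A_j$ is a product of multinomial coefficients, and
$$A_0\ge t,\qquad A_n=1,\qquad1\le A_j/A_{j+1}\le n.$$
We can therefore choose $j$ with $t/(2n)\le A_0/A_j\le t/2$. Since $A_j=|\mathcal T(Q_n)|\exp\{-nI_{P^{(j)}}+O(\log n)\}$, this choice gives
$$\exp\{-nI_{P^{(j)}}\}\le t^{-1}e^{-nI_P+O(\log n)}.\tag{23}$$

Now take any $\boldsymbol y\in\mathcal T(P_Y)$. Form a bipartite graph with two sides:

- the $A_0$ words of $\mathcal X^n$ that have joint type $P$ with $\boldsymbol y$;
- the words $\boldsymbol z$ of type $P^{(j)}_Z$ whose first component is $\boldsymbol y$.

Join two words when their joint type is $P^{(j)}$. By symmetry, the words on the first side have a common degree $q$, which does not depend on $\boldsymbol y$. Those on the second side have degree $A_j$, so there are $qA_0/A_j\le qt/2$ of them.

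The codewords are incident to $qN_P(\boldsymbol y)$ edges. If $N_P(\boldsymbol y)\ge t$, the words $\boldsymbol z$ with first component $\boldsymbol y$ therefore contribute at least
$$qN_P(\boldsymbol y)-qt/2\ge qN_P(\boldsymbol y)/2$$
to the numerator of $\omega(P^{(j)})$. The denominator is $q\sum_{\boldsymbol y}N_P(\boldsymbol y)$. By (21) and (23),
$$p(t)\le2\omega(P^{(j)})\le t^{-1}e^{n(R-I_P)+o(n)},$$
uniformly in $P$ and $t\ge2$. Finally,
$$\frac{\sum_{\boldsymbol y}N_P(\boldsymbol y)^2}{\sum_{\boldsymbol y}N_P(\boldsymbol y)}=\sum_{t=1}^{|\mathcal C_n|}p(t)\le1+e^{n(R-I_P)+o(n)},$$
because the harmonic sum is $O(n)$. ∎

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[2] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, no. 1, 1965.

[3] I. Csiszár and J. Körner, "Graph decomposition: A new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, no. 1, 1981.

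[4] A. Somekh-Baruch, J. Scarlett, and A. Guillén i Fàbregas, "Generalized random Gilbert-Varshamov codes," *IEEE Trans. Inf. Theory*, vol. 65, no. 6, 2019.

[5] A. Barg and G. D. Forney, "Random codes: Minimum distances and error exponents," *IEEE Trans. Inf. Theory*, vol. 48, no. 9, 2002.

[6] N. Merhav, "Error exponents of typical random codes," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

[7] L. V. Truong and A. Guillén i Fàbregas, "Generalized random Gilbert-Varshamov codes: Typical error exponent and concentration properties," arXiv:2211.12238, 2022.

[8] N. Merhav, "The generalized stochastic likelihood decoder: Random coding and expurgated bounds," *IEEE Trans. Inf. Theory*, vol. 63, no. 8, 2017.

[9] G. L. Katsman, M. A. Tsfasman, and S. G. Vlăduţ, "Spectra of linear codes and error probability of decoding," in *Coding Theory and Algebraic Geometry*, Lecture Notes in Math. 1518, Springer, 1992.

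[10] M. Dalai and Y. Polyanskiy, "Bounds on the reliability function of typewriter channels," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

[11] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, no. 3, 1956.

[12] I. Csiszár and J. Körner, "On the capacity of the arbitrarily varying channel for maximum probability of error," *Z. Wahrsch. Verw. Gebiete*, vol. 57, 1981.

[13] L. Gargano, J. Körner, and U. Vaccaro, "Capacities: From information theory to extremal set theory," *J. Combin. Theory Ser. A*, vol. 68, 1994.

[14] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, no. 1, 1979.

[15] K. Marton, "On the Shannon capacity of probabilistic graphs," *J. Combin. Theory Ser. B*, vol. 57, 1993.

[16] M. Dalai and A. Winter, "Constant compositions in the sphere packing bound for classical-quantum channels," arXiv:1401.6039, 2014.

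[17] K. Watanabe, M. Hayashi, T. Matsuura, and H.-C. Cheng, "Universality sacrifices reliability in classical-quantum channel coding," arXiv:2610.01941, 2026.

[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[19] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[20] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[21] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[22] J. Hązła, T. Holenstein, and E. Mossel, "Product space models of correlation: Between noise stability and additive combinatorics," *Discrete Analysis*, 2018.

[23] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, 1975.
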